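# The exact error law of a randomized SURE for sparse image reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse deconvolution by the lasso is commonly assessed with Stein's unbiased risk estimate (SURE). Ting, Raich and Hero derived this estimate for a system matrix with independent columns. Later work removed the rank condition and computed the variance of the error, whose distribution depends on the unknown image. We show that SURE is the conditional mean of an explicit randomized estimate whose error has an exactly known law, a centered noncentral chi-square. This holds for every image, system matrix and sample size, with the hyperparameter either fixed or selected by the discrepancy principle. Confidence intervals for the loss, and confidence balls centered at the lasso, follow with exact coverage. The construction is optimal: it solves the minimax loss estimation problem in finite samples, and any other estimate with an image-independent error law has the same error plus independent noise. An exact law is also obtained for the error in the image itself.

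## I. Introduction

In molecular imaging, a few atoms are observed through a point spread function (psf) in additive white Gaussian noise. The system matrix $\mathbf H$ is then highly coherent, and the usual recovery guarantees for the lasso [2] do not apply. The accuracy of a reconstruction has to be judged from the measurement itself.

For this purpose Ting, Raich and Hero [1, Thm. 1] apply Stein's method [3] to the lasso. When $\mathbf H$ has full column rank, they obtain an unbiased risk estimate from the residual and the number of nonzero pixels; see also [4]. The rank condition is removed in [5], [6], and the error in the image domain is treated in [7]. The mean squared error of SURE is computed in [6], [8]. A similar formula is stated in [1] for a hybrid thresholding estimator. That rule is discontinuous, and jumps contribute terms which the formula omits [9], [10], so we build on the lasso theorem.

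Two moments do not calibrate a confidence statement. Bellec and Zhang [8] derive confidence regions from SURE that are asymptotically exact when the risk and degrees of freedom are small relative to the sample size. The honest confidence sets of [11], [12] are asymptotic and split the sample. Adding noise to the data gives exactly unbiased risk estimates, but for a reconstruction from the degraded data [13], [14].

The closest exact results are the following. Ewald and Schneider [15] compute the infimum, over all images, of the coverage of fixed sets centered at the lasso. Selective inference gives exact pivots for linear functionals of the mean [16]. For projection onto a cone, the joint law of the loss and residual norm is a chi-square mixture when the mean is zero [17]. To our knowledge, no exact pivot for the loss of the lasso at an arbitrary image has been given.

This paper makes three contributions.

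1. Adding an observable, randomly drawn variable to the loss is shown to produce an exact noncentral chi-square law (Thm. 1). The theorem of [1] is the first moment of this identity, and the variance formula of [6], [8] is the second.
2. The resulting estimate is exactly minimax for a wide class of error criteria. The worst-case error of SURE itself is found for every convex criterion (Thm. 2).
3. The identity is extended to the error in the image (Thm. 3) and to other convex penalties (Thm. 4). A variant for the ordinary lasso has width comparable to the error of SURE at each image, with exponentially small coverage error (Thm. 5).

The proofs start from a Gaussian change of variables, a finite-dimensional case of Ramer's formula [18]. A related change of variables gives the sampling density of the lasso [19]. The new step is to recognize the resulting weight, after multiplication by a known factor, as the moment generating function of a variable that can be drawn from the data.

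Section II formulates the problem. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Problem formulation

The measurement of an image $\theta\in\mathbb R^M$ is

$$y=\mathbf H\theta+w,\qquad w\sim\mathcal N(0,\sigma^2\mathbf I_N),$$

with $\mathbf H\ne\mathbf 0$ and $\sigma>0$ known. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. The loss of $\hat\theta$ is $L=\|\mathbf H(\hat\theta-\theta)\|^2$. The risk considered in [1] is $EL/N$.

The component of $y$ orthogonal to the range of $\mathbf H$ is independent noise that affects neither the lasso nor $L$. We discard it, so that **$N$ is the rank of $\mathbf H$** from now on. This loses no generality, and $M>N$ is allowed.

For $t\ge0$, let $\hat\theta_t$ minimize $\|y-\mathbf H\vartheta\|^2+2t\|\vartheta\|_1$. By [5, Lemma 3], the residual $e_t(y)=y-\mathbf H\hat\theta_t$ is the Euclidean projection of $y$ onto $t\mathcal K$, where

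$$\mathcal K=\{u:\|\mathbf H'u\|_\infty\le1\}.$$

If $\gamma_1>0$ is the least eigenvalue of $\mathbf H\mathbf H'$, this polytope has radius

$$r(\mathbf H):=\max_{u\in\mathcal K}\|u\|\le\sqrt{M/\gamma_1}.$$

**Definition 1.** Let $0<\zeta\le\infty$ and $0<\rho<\infty$. The *$(\zeta,\rho)$-lasso* is $\hat\theta=\hat\theta_{\hat t}$, where $\hat t$ is the largest $t\le\min(\zeta,\|\mathbf H'y\|_\infty)$ such that $\|e_t(y)\|\le\rho$.

Two cases are of main interest.

- If $\rho\ge\zeta r(\mathbf H)$, this is the ordinary lasso with hyperparameter $\zeta$.
- If $\zeta=\infty$, this is the lasso tuned by the discrepancy principle. It minimizes $\|\vartheta\|_1$ subject to $\|y-\mathbf H\vartheta\|\le\rho$, and the customary choice is $\rho^2\approx N\sigma^2$.

Let $e=y-\mathbf H\hat\theta$, let $S$ be the support of $\hat\theta$, and let $k$ be the rank of the column submatrix $\mathbf H_S$. With independent columns, $k=\|\hat\theta\|_0$. In this notation SURE is

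$$\hat L=\|e\|^2+2\sigma^2k-N\sigma^2. \tag{1}$$

The constant term is printed with the opposite sign in [1], which does not affect tuning.

For an integer $d\ge0$ and $\delta\ge0$, the law $\chi^2_d(\delta)$ has moment generating function (m.g.f.)

$$(1-2s)^{-d/2}\exp\Big(\frac{\delta s}{1-2s}\Big),\qquad s<\tfrac12. \tag{2}$$

It is a central chi-square with $d+2Q$ degrees of freedom, where $Q$ is Poisson with mean $\delta/2$. This also covers $d=0$ [20]. Its mean is $d+\delta$ and its variance is $2d+4\delta$.

## III. Exact loss estimates

### A. The lasso

**Theorem 1.** *Let $\hat\theta$ be the $(\zeta,\rho)$-lasso. Given $y$, draw*

$$\Xi\sim\sigma^2\chi^2_{2(N-k)}\Big(\frac{\rho^2-\|e\|^2}{\sigma^2}\Big).$$

*Then, for every $\mathbf H$ and every $\theta$,*

$$X:=L+\Xi\ \sim\ \sigma^2\chi^2_N\big(\rho^2/\sigma^2\big). \tag{3}$$

Drawing $\Xi$ requires only $\rho$ and the quantities already in (1). Define the *randomized SURE* by

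$$\tilde L=N\sigma^2+\rho^2-\Xi.$$

Then

$$E[\tilde L\mid y]=\hat L,\qquad L-\tilde L=X-EX. \tag{4}$$

Taking expectations gives $E\hat L=EL$, which is the theorem of [1]. Subtracting $E\operatorname{Var}(\Xi\mid y)$ from $\operatorname{Var}X$ gives the formula of [6], [8]:

$$E(\hat L-L)^2=4\sigma^2E\|e\|^2+4\sigma^4Ek-2N\sigma^4. \tag{5}$$

Let $q_a$ be the $a$-quantile of the law in (3). For every image,

$$P\big(q_{\alpha/2}-\Xi\le L\le q_{1-\alpha/2}-\Xi\big)=1-\alpha. \tag{6}$$

Likewise, the set

$$\big\{\vartheta:\|\mathbf H(\hat\theta-\vartheta)\|^2\le q_{1-\alpha}-\Xi\big\} \tag{7}$$

contains $\theta$ with probability exactly $1-\alpha$. It is empty if the bound is negative, and that event is counted in $\alpha$.

The bound in (7) equals $L+(q_{1-\alpha}-X)$, so it tracks the realized loss. When $\rho^2=N\sigma^2$, the excess is of order $\sigma^2\sqrt N$ however ill conditioned $\mathbf H$ is. This order cannot be reduced for honest confidence balls [21]. For the ordinary lasso with full column rank and $\rho=\zeta r(\mathbf H)$, deleting $\Xi$ from (7) gives the ellipsoid of [15]. The set (7) is always contained in it.

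### B. Optimality

As in [22], we treat estimation of $L$ as a decision problem. An *estimate* is any real-valued, possibly randomized function of $y$. A *criterion* is a function $\ell:\mathbb R\to[0,\infty)$ that is either bounded and Borel, or continuous with $\ell(x)\to\infty$ as $|x|\to\infty$.

**Theorem 2.** *Suppose that $\rho\le\zeta r(\mathbf H)$, and let $X$ have the law (3).*

*(a) For every criterion $\ell$,*

$$\inf_T\ \sup_\theta E\,\ell(L-T)=\inf_{c\in\mathbb R}E\,\ell(X-c),$$

*where $T$ ranges over all estimates. The estimate $T=c-\Xi$ has constant risk $E\,\ell(X-c)$.*

*(b) If $L-T$ has the same law for every $\theta$, then that law is the law of $X+Y$ for some $Y$ independent of $X$.*

*(c) For every convex $\psi:\mathbb R\to\mathbb R$,*

$$\sup_\theta E\,\psi(L-\hat L)=E\,\psi(X-EX).$$

The hypothesis covers the discrepancy principle, and it covers the ordinary lasso with $\rho=\zeta r(\mathbf H)$. The minimax mean squared error is $2N\sigma^4+4\rho^2\sigma^2$. Both $\hat L$ and $\tilde L$ attain it, so randomization costs nothing in the worst case. Taking $\ell$ to be an indicator shows that the best placement of the quantiles in (6) gives the shortest possible fixed-length confidence interval for $L$.

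The lower bounds use the standard flat-prior argument, and (b) has the form of Hájek's convolution theorem [23]. Thm. 1 shows that these bounds are attained.

### C. The error in the image

The risk first proposed in [1] is based on $L_I=\|\hat\theta-\theta\|^2$. Suppose that $\mathbf H$ has full column rank, so $N=M$. Let $\mathbf G=\mathbf H'\mathbf H$ have eigenvalues $\gamma_1\le\dots\le\gamma_M$. Put $\mathbf G_S=\mathbf H_S'\mathbf H_S$ and $b=\mathbf H'e$.

**Theorem 3.** *Let $\hat\theta$ be the ordinary lasso with hyperparameter $\zeta$. The function*

$$\nu(x)=\frac{\operatorname{tr}\exp(-x\mathbf G/2)-\operatorname{tr}\exp(-x\mathbf G_S/2)}{x}+\frac{M\zeta^2\exp(-\gamma_1x/2)-b'\exp(-x\mathbf G/2)\,b}{4\sigma^2}$$

*is nonnegative on $(0,\infty)$. Given $y$, let $\Xi_I/\sigma^2$ be the sum of the points of a Poisson process with intensity $\nu$. Then, for every $\theta$, the sum $L_I+\Xi_I$ has the law of*

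$$X_I=\frac{\big(\sigma Z_1+\zeta\sqrt{M/\gamma_1}\big)^2}{\gamma_1}+\sum_{i=2}^M\frac{\sigma^2Z_i^2}{\gamma_i},$$

*where the $Z_i$ are i.i.d. standard normal. If $\gamma_1$ has an eigenvector in $\{-1,1\}^M$, then Thm. 2(a),(b) hold with $(L_I,\Xi_I,X_I)$ in place of $(L,\Xi,X)$.*

This gives exact confidence balls for the image. The conditional mean of $EX_I-\Xi_I$ is

$$\|\mathbf G^{-1}b\|^2+2\sigma^2\operatorname{tr}\mathbf G_S^{-1}-\sigma^2\operatorname{tr}\mathbf G^{-1},$$

which is the generalized SURE of [7].

The eigenvector condition holds for circular convolution on a grid with even sides, provided that the transfer function has its smallest modulus at the highest frequency. The eigenvector is then the checkerboard. A periodized Gaussian blur is an example.

### D. Other penalties and a data-driven radius

Thm. 1 is a case of the following result.

**Theorem 4.** *Let $y\sim\mathcal N(\mu,\sigma^2\mathbf I_N)$ and $\rho>0$. Let $m:\mathbb R^N\to\mathbb R^N$ be Lipschitz, and suppose that its Jacobian $\mathbf J$ has real eigenvalues $p_1,\dots,p_N\in[0,1]$ almost everywhere. Put $e=y-m(y)$ and $L=\|m(y)-\mu\|^2$. Given $y$, let $K$ be a sum of independent Bernoulli$(p_i)$ variables, and then draw*

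$$\Xi\sim\sigma^2\chi^2_{2(N-K)}\big((\rho^2-\|e\|^2)_+/\sigma^2\big).$$

*(a) If $\|e\|\le\rho$ everywhere, then $L+\Xi\sim\sigma^2\chi^2_N(\rho^2/\sigma^2)$.*

*(b) If $\mathbf J$ is symmetric almost everywhere, then the total variation distance between these two laws is at most $P(\|e\|>\rho)$.*

Part (b) applies to convex penalized least squares, whose fit is the nonexpansive gradient of a convex function [24]. If the penalty is a norm, the residual is bounded and (a) applies as well.

For the ordinary lasso with a smooth psf, $\zeta r(\mathbf H)$ can far exceed the residuals that occur in practice. By Thm. 2, no additive estimate with an image-independent error law avoids this cost. It can be avoided by choosing the radius from the data, at the price of an exponentially small error.

**Theorem 5.** *Let $\hat\theta$ be the ordinary lasso with hyperparameter $\zeta$. Draw $z\sim\mathcal N(0,\sigma^2\mathbf I)$ independently of $y$, and set*

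$$\rho=\|e_\zeta(y+z)\|+4\sigma\sqrt N.$$

*Given $(y,z)$, draw $K\sim\mathrm{Binomial}(k,\frac12)$ and then*

$$\Xi\sim2\sigma^2\chi^2_{2(N-K)}\Big(\frac{(\rho^2-\|e-z\|^2)_+}{2\sigma^2}\Big).$$

*Let $F_\rho$ be the distribution function of $2\sigma^2\chi^2_N(\rho^2/(2\sigma^2))$. For all $\mathbf H,\theta,\zeta$, the law of $F_\rho(L+\Xi)$ is within $\exp(-N/2)$ of the uniform law in total variation. The interval*

$$\big[F_\rho^{-1}(\alpha/2)-\Xi,\ F_\rho^{-1}(1-\alpha/2)-\Xi\big]$$

*therefore covers $L$ with probability within $\exp(-N/2)$ of $1-\alpha$. Its expected length is at most $C_\alpha\{E(\hat L-L)^2\}^{1/2}$, where $C_\alpha$ depends only on $\alpha$.*

The proof borrows the independent pair $y\pm z$ from [13], [14]. Here, however, $L$ remains the loss of the lasso computed from the original $y$.

## IV. Examples

### A. A scalar check

Let $N=M=1$, $\mathbf H=\sigma=1$, $\theta=0$ and $\rho=\zeta$. Write $\varphi$ for the standard normal density, and consider the density of $\sqrt{L+\Xi}$ at $u>0$.

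On $\{|y|>\zeta\}$ we have $\Xi=0$, and the contribution is $2\varphi(\zeta+u)$. On $\{|y|\le\zeta\}$ we have $L=0$ and $\sqrt\Xi$ is Rician. Its contribution is

$$\varphi(\zeta)\,u\exp(-u^2/2)\int_{-\zeta}^{\zeta}I_0\big(u\sqrt{\zeta^2-y^2}\big)\,dy=\varphi(\zeta-u)-\varphi(\zeta+u),$$

since the Bessel integral equals $2\sinh(\zeta u)/u$. The sum is the density of $|Z+\zeta|$ for standard normal $Z$, as (3) requires.

### B. A $32\times32$ image

Take $N=M=1024$, as in the simulations of [1], and use the discrepancy principle with $\rho^2=N\sigma^2$. Then $X$ has standard deviation $\sigma^2\sqrt{6N}$. The exact 95% interval for the loss per pixel $L/N$ has half-length about $0.15\sigma^2$. Its length and coverage are the same for every image and every invertible blur.

### C. Small loss

Thm. 4 allows $m$ to depend on $\mu$. For the ordinary lasso, apply part (b) to $m(y)=\mu+e_\zeta(y)$ with radius $\tau$. This exchanges the roles of loss and residual. Thus

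$$\|e\|^2+\sigma^2\chi^2_{2k}\big((\tau^2-L)_+/\sigma^2\big)$$

is within $P(L>\tau^2)$ of $\sigma^2\chi^2_N(\tau^2/\sigma^2)$ in total variation, the second term being drawn conditionally on $y$. If sparsity makes $L\le\tau^2\ll N\sigma^2$ highly probable, this reference law has variance close to $2N\sigma^4$, one third of that in the preceding example.

## V. Summary and future directions

Unbiasedness of SURE for the lasso is the first moment of an exact distributional identity. The identity holds for every system matrix, gives confidence statements with exact coverage, and determines the finite-sample minimax accuracy of loss estimation.

Three questions remain open here. First, a hyperparameter chosen by minimizing SURE can make the fit discontinuous, so it is not covered, and neither is the hybrid estimator of [1]. Second, Thm. 2 takes the worst case over all images, and smaller errors may be possible over sparse ones. Third, optimality in Thm. 3 is proved only under the eigenvector condition.

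## Appendix A. Proofs of Thms. 1, 4 and 5

By rescaling, we take $\sigma=1$ in both appendices. Two standard facts are used [25, Ch. 3]. The change of variables formula holds for bi-Lipschitz maps. Also, two locally Lipschitz maps have equal derivatives almost everywhere on the set where they coincide.

**Proposition 1.** *Let $y=\mu+w$ with $w\sim\mathcal N(0,\mathbf I)$, and let $m$ be Lipschitz with Jacobian $\mathbf J$. Put $g=m(y)-\mu$ and $e=y-m(y)$. For a symmetric matrix $\mathbf W$, let $\mathbf C=\mathbf I-2s\mathbf W$. For all sufficiently small $|s|$,*

$$E\Big[\det(\mathbf I-2s\mathbf W\mathbf J)\,\exp\big(s\,g'\mathbf Wg-s\,e'\mathbf W\mathbf C^{-1}e\big)\Big]=(\det\mathbf C)^{1/2}. \tag{8}$$

**Proof.** Note that $w=g+e$ and $\mathbf C^{-1}-\mathbf I=2s\mathbf W\mathbf C^{-1}$. Define

$$\Theta(w)=\mathbf C^{1/2}g+\mathbf C^{-1/2}e=\mathbf C^{1/2}\big(w+2s\mathbf W\mathbf C^{-1}e\big).$$

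For small $|s|$, the matrix $\mathbf C$ is positive definite and $w\mapsto2s\mathbf W\mathbf C^{-1}e$ has Lipschitz constant at most $1/2$. By the contraction principle, $\Theta$ is a bi-Lipschitz bijection of $\mathbb R^N$. Its Jacobian has positive determinant and equals

$$\mathbf C^{1/2}\mathbf J+\mathbf C^{-1/2}(\mathbf I-\mathbf J)=\mathbf C^{-1/2}(\mathbf I-2s\mathbf W\mathbf J).$$

The cross term $2g'e$ is the same in $\|\Theta\|^2$ and $\|w\|^2$. Hence

$$\|\Theta\|^2=\|w\|^2-2s\,g'\mathbf Wg+2s\,e'\mathbf W\mathbf C^{-1}e.$$

Substitute both expressions into

$$(2\pi)^{-N/2}\int\exp(-\|\Theta(w)\|^2/2)\det D\Theta(w)\,dw=1$$

to obtain (8). $\blacksquare$

### A. Proof of Thm. 4

(a) The Bernoulli construction gives

$$E[(1-2s)^K\mid y]=\prod_i(1-2sp_i)=\det(\mathbf I-2s\mathbf J).$$

By (2),

$$E[\exp(s\Xi)\mid y]=(1-2s)^{-N}\det(\mathbf I-2s\mathbf J)\exp\Big(\frac{s(\rho^2-\|e\|^2)}{1-2s}\Big).$$

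Multiply by $\exp(sL)$, take expectations, and apply (8) with $\mathbf W=\mathbf I$. For $s$ near zero,

$$E\exp\{s(L+\Xi)\}=(1-2s)^{-N/2}\exp\Big(\frac{s\rho^2}{1-2s}\Big).$$

An m.g.f. that is finite near zero determines the law, which by (2) is $\chi^2_N(\rho^2)$.

(b) Let $\Pi$ be the projection onto the ball $\{\|u\|\le\rho\}$. The map $\bar e=\Pi\circ e$ is Lipschitz and bounded by $\rho$. On $\{\|e\|\le\rho\}$ it coincides with $e$, and so do the derivatives almost everywhere.

On the open set $\{\|e\|>\rho\}$, the chain rule gives $D\bar e=\mathbf A\mathbf B$ almost everywhere, with $\mathbf A=D\Pi(e)$ and $\mathbf B=\mathbf I-\mathbf J$. Both factors are symmetric with spectrum in $[0,1]$. The eigenvalues of $\mathbf A\mathbf B$ are those of $\mathbf A^{1/2}\mathbf B\mathbf A^{1/2}$, so they also lie in $[0,1]$.

Part (a) therefore applies to $\bar m(y)=y-\bar e(y)$. Its loss $\bar L$ and auxiliary variable $\bar\Xi$ can be coupled with $(L,\Xi)$ so that the two pairs agree almost surely on $\{\|e\|\le\rho\}$. This gives the total variation bound. $\blacksquare$

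### B. Proof of Thm. 1

We show that the residual of the $(\zeta,\rho)$-lasso is Lipschitz, and that the Jacobian of the fit has $k$ eigenvalues equal to one and $N-k$ equal to zero. Thm. 4(a) then applies with $K=k$.

*The path.* Suppose that a solution at $t>0$ has support $S$ and sign vector $\kappa$ on $S$. The optimality conditions give $\mathbf H_S'e_t=t\kappa$, and $y-e_t$ lies in the range of $\mathbf H_S$. Let $\mathbf P_S$ be the orthogonal projection onto that range. Then

$$e_t(y)=(\mathbf I-\mathbf P_S)y+tu,\qquad u=(\mathbf H_S')^\dagger\kappa=\mathbf P_Su. \tag{9}$$

If $S$ is empty, take $\mathbf P_S=\mathbf 0$ and $u=0$. Otherwise $\mathbf H_S'u=\kappa$, so $u\ne0$. Only finitely many such nonzero vectors occur. Let $a>0$ and $A$ be their least and greatest norms.

The path $e_t(y)$ is continuous in $t\ge0$, with $e_0=0$. By (9) it is selected from finitely many affine functions, so it is piecewise affine and $A$-Lipschitz in $t$. The support is nonempty for $0<t<\|\mathbf H'y\|_\infty$, and the two terms in (9) are orthogonal. Therefore

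$$\|e_{t_2}(y)\|^2-\|e_{t_1}(y)\|^2\ge a^2(t_2^2-t_1^2),\qquad 0\le t_1\le t_2\le\|\mathbf H'y\|_\infty. \tag{10}$$

Also, $e_t(y)=y$ for $t\ge\|\mathbf H'y\|_\infty$. Being a projection, $e_t$ is 1-Lipschitz in $y$.

*Lipschitz continuity.* If $\|y\|\ge\rho$, the equation $\|e_t(y)\|=\rho$ has a unique root $t_\rho(y)$ in $[0,\|\mathbf H'y\|_\infty]$, and $t_\rho(y)\ge\rho/A$. Take two such points $y_1,y_2$ with roots $t_1\le t_2$. By (10),

$$\frac{2a^2\rho}{A}(t_2-t_1)\le\rho^2-\|e_{t_1}(y_2)\|^2\le2\rho\big(\|e_{t_1}(y_1)\|-\|e_{t_1}(y_2)\|\big)\le2\rho\|y_1-y_2\|.$$

For $\|y\|\le\rho$, set $t_\rho(y)=\|\mathbf H'y\|_\infty$. The two definitions agree on the sphere, so $t_\rho$ is Lipschitz on $\mathbb R^N$. Hence $\hat t=\min(\zeta,t_\rho)$ and $e(y)=e_{\hat t(y)}(y)$ are Lipschitz. Moreover, $\hat t>0$ for $y\ne0$.

*The Jacobian.* Fix $y\ne0$ and any solution at $\hat t$. If its support $S$ is empty or $\hat t=\zeta$, then $e(y)$ equals an affine expression (9) with derivative $\mathbf I-\mathbf P_S$. Otherwise $\|e(y)\|=\rho$, and

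$$e(y)=(\mathbf I-\mathbf P_S)y+\frac{u}{\|u\|}\sqrt{\rho^2-\|(\mathbf I-\mathbf P_S)y\|^2},$$

with a positive quantity under the root. This expression is smooth there. Its derivative has the form $\mathbf I-\mathbf P_S-uv'$ with $\mathbf P_Sv=0$.

There are finitely many such expressions, and $De$ equals the derivative of each one almost everywhere on the set where $e$ coincides with it. Outside one null set, therefore, $\mathbf J=\mathbf P_S+uv'$, where $\mathbf P_Su=u$ and $\mathbf P_Sv=0$, possibly with $v=0$.

Relative to the range of $\mathbf P_S$ and its orthogonal complement, this matrix is block triangular with diagonal blocks $\mathbf I_k$ and $\mathbf 0$. This proves the claim. It also shows that $k$ is almost surely the same for all solutions. $\blacksquare$

### C. Proof of Thm. 5

Put $\mu=\mathbf H\theta$. The vectors $x=y+z$ and $v=y-z$ are independent, each with law $\mathcal N(\mu,2\mathbf I)$. Condition on $x$, which fixes $\rho$.

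As a function of $v$, the lasso fit at $y=(x+v)/2$ is Lipschitz with symmetric Jacobian $\mathbf P_S/2$. Its residual relative to $v$ is $e-z$, and its loss is $L$. Apply Thm. 4(b) with noise variance $2$. The conditional law of $F_\rho(L+\Xi)$ is then within $P(\|e-z\|>\rho\mid x)$ of uniform.

Since $e_\zeta$ is 1-Lipschitz, $\|e-z\|\le\|e_\zeta(x)\|+2\|z\|$. Averaging over $x$ bounds the total variation distance by

$$P(\|z\|>2\sqrt N)\le\exp(-N/2),$$

by Gaussian concentration.

The law $F_\rho$ has variance $8(N+\rho^2)$. By Chebyshev's inequality, the interval has length at most $8\sqrt{(N+\rho^2)/\alpha}$. Since $\rho\le\|e\|+\|z\|+4\sqrt N$, its expected length is at most a constant multiple of $\sqrt{(N+E\|e\|^2)/\alpha}$.

Finally, $E\hat L=EL$ and $L=\|w-e\|^2$ give $Ek=N-E\,w'e$. Thus (5) becomes

$$E(\hat L-L)^2=N+E\|2e-w\|^2.$$

The right side is at least $N$. It is also at least $2E\|e\|^2$, because $4\|e\|^2\le2\|2e-w\|^2+2\|w\|^2$. The length bound follows. $\blacksquare$

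## Appendix B. Proofs of Thms. 2 and 3

One lower bound serves for both losses.

**Proposition 2.** *Let $y=\mu+w$ with $\mu\in\mathbb R^N$ unknown, and let $\Lambda=(w-e(y))'\mathbf W(w-e(y))$. Suppose that $e(y)$ equals a constant $e_*$ on a set containing balls of arbitrarily large radius. Put $X_*=(w-e_*)'\mathbf W(w-e_*)$. Then every estimate $T$ and criterion $\ell$ satisfy*

$$\sup_\mu E\,\ell(\Lambda-T)\ge\inf_cE\,\ell(X_*-c).$$

*If the law of $\Lambda-T$ does not depend on $\mu$, it has the law of $X_*$ as a convolution factor.*

**Proof.** Let $\pi_j$ be the uniform density on a ball of radius $j$ on which $e=e_*$, and draw $\mu$ from $\pi_j$. With $\varphi$ the density of $w$, the pair $(y,w)$ has density $\pi_j(y-w)\varphi(w)$. By dominated convergence, its total variation distance $\epsilon_j$ from $\pi_j(y)\varphi(w)$ tends to zero.

Under the product density, $\Lambda=X_*$ and $T$ is independent of $w$. Hence the prior-averaged law of $\Lambda-T$ is within $\epsilon_j$ of the law of $X_*-T_j$, for some $T_j$ independent of $X_*$. For bounded $\ell$, conditioning on $T_j$ and letting $j\to\infty$ proves the inequality.

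Now let $\ell$ be continuous and tend to infinity. Apply the bounded case to $\min(\ell,n)$, and choose $c_n$ within $1/n$ of the corresponding infimum. Along a subsequence, $c_n\to c\in[-\infty,\infty]$. With $\ell(\pm\infty)=\infty$, Fatou's lemma gives

$$\liminf_nE\min\{\ell(X_*-c_n),n\}\ge E\,\ell(X_*-c)$$

along that subsequence. The inequality follows.

If $\Lambda-T$ has a fixed law, then $X_*-T_j$ converges to that law. The sequence $T_j$ is therefore tight. A weakly convergent subsequence gives the factorization. $\blacksquare$

### A. Proof of Thm. 2

Let $u_*$ be a vertex of $\mathcal K$ with norm $r(\mathbf H)$. Its normal cone $\mathcal C$ has nonempty interior. Put $t_*=\rho/r(\mathbf H)\le\zeta$ and $e_*=t_*u_*$, so that $\|e_*\|=\rho$.

For $y\in e_*+\mathcal C$ we have $e_{t_*}(y)=e_*$. Since $e_*$ is on the boundary of $t_*\mathcal K$, the point $y$ is not in its interior, and so $t_*\le\|\mathbf H'y\|_\infty$. By (10), $\hat t=t_*$. Thus $e=e_*$ throughout $e_*+\mathcal C$.

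Every $\mu\in\mathbb R^N$ has the form $\mathbf H\theta$, and $\|w-e_*\|^2\sim\chi^2_N(\rho^2)$. Prop. 2 with $\mathbf W=\mathbf I$ gives (b) and the lower bound in (a). The upper bound holds because $L-(c-\Xi)=X-c$.

For (c), equation (4) gives $L-\hat L=E[X-EX\mid y]$. Jensen's inequality yields the upper bound. For the reverse bound, subtract a supporting affine function so that $\psi\ge0$; this changes both sides equally, since both variables have mean zero.

Choose means $\mu_j$ whose distances from the complement of $e_*+\mathcal C$ tend to infinity. In the interior of that set $De=\mathbf 0$, so $k=N$ almost everywhere. For almost every $w$ and all large $j$, therefore,

$$L-\hat L=\|w-e_*\|^2-\rho^2-N.$$

The right side has the law of $X-EX$, and Fatou's lemma completes the proof. $\blacksquare$

### B. Proof of Thm. 3

By Cauchy interlacing, the $i$th smallest eigenvalue of $\mathbf G_S$ is at least $\gamma_i$. The first term of $\nu$ is therefore nonnegative. The second is nonnegative because $\|b\|_\infty\le\zeta$ and $\mathbf G\succeq\gamma_1\mathbf I$. Since $\int x\,\nu(x)\,dx<\infty$, the sum $\Xi_I$ is finite almost surely.

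For $\gamma>0$ and $s<\gamma/2$,

$$\int_0^\infty\big(\exp(sx)-1\big)\exp(-\gamma x/2)\,\frac{dx}{x}=-\log\Big(1-\frac{2s}{\gamma}\Big),$$

$$\frac14\int_0^\infty\big(\exp(sx)-1\big)\exp(-\gamma x/2)\,dx=\frac{s}{\gamma(\gamma-2s)}.$$

The exponential formula for Poisson processes then gives, for $s<\gamma_1/2$,

$$E[\exp(s\Xi_I)\mid y]=\frac{\det(\mathbf I-2s\mathbf G_S^{-1})}{\det(\mathbf I-2s\mathbf G^{-1})}\exp\Big(\frac{sM\zeta^2}{\gamma_1(\gamma_1-2s)}-s\,b'(\mathbf G^2-2s\mathbf G)^{-1}b\Big). \tag{11}$$

After the reduction in Section II, $\mathbf H$ is invertible. Apply Prop. 1 with $\mathbf W=(\mathbf H\mathbf H')^{-1}$ and $\mathbf J=\mathbf P_S=\mathbf H_S\mathbf G_S^{-1}\mathbf H_S'$. Since $\mathbf H'\mathbf W\mathbf H=\mathbf I$, we have

$$g'\mathbf Wg=L_I,\qquad\det(\mathbf I-2s\mathbf W\mathbf J)=\det(\mathbf I-2s\mathbf G_S^{-1}),$$

$$e'\mathbf W\mathbf C^{-1}e=b'(\mathbf G^2-2s\mathbf G)^{-1}b,\qquad\det\mathbf C=\det(\mathbf I-2s\mathbf G^{-1}).$$

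Multiply (11) by $\exp(sL_I)$, take expectations, and use (8). For $s$ near zero,

$$E\exp\{s(L_I+\Xi_I)\}=\det(\mathbf I-2s\mathbf G^{-1})^{-1/2}\exp\Big(\frac{sM\zeta^2}{\gamma_1(\gamma_1-2s)}\Big).$$

This is the m.g.f. of $X_I$.

Finally, suppose that $\mathbf G\kappa=\gamma_1\kappa$ with $\kappa\in\{-1,1\}^M$, and put $e_*=\zeta(\mathbf H')^{-1}\kappa$. By the optimality conditions, $e=e_*$ on

$$\{e_*+\mathbf H\vartheta:\kappa_i\vartheta_i>0\text{ for all }i\},$$

a set containing arbitrarily large balls. The corresponding variable in Prop. 2 is

$$X_*=\|\mathbf H^{-1}w-\zeta\kappa/\gamma_1\|^2.$$

Here $\mathbf H^{-1}w\sim\mathcal N(0,\mathbf G^{-1})$. In an orthonormal eigenbasis of $\mathbf G$ with first vector $-\kappa/\sqrt M$, this variable takes the form $X_I$. Prop. 2 gives the minimax lower bound and the convolution statement, and the estimates $c-\Xi_I$ give the matching upper bound. $\blacksquare$
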